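# The Price of Unknown Signs in Distributed Compressed Sensing with a Fixed Number of Measurements per Node

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When jointly sparse signals are positive and have bounded dynamic range, thresholding finds their common support from $O(S\log N)$ measurements in total, where $S$ is the sparsity and $N$ the signal length. In this paper we determine how much of this survives when the signs are unknown. We consider coefficients $\pm1$, sparsity growing as a fractional power of $N$, a fixed number of measurements per node (at least two for Bernoulli matrices), and Gaussian noise with SNR bounded below. We find the number of nodes needed by the best decoder, including the leading constant. The result covers every such SNR for Bernoulli matrices, and every finite, non-critical exponential growth rate of the SNR for Gaussian matrices. For Bernoulli matrices and $SNR\le\pi^2S/(4\log S)$, order $S^2\log N$ nodes are necessary, 2-thresholding is optimal among all decoders, and $p$-thresholding is suboptimal for every $p\neq2$. This SNR boundary is sharp: beyond it, the measurements reveal parity checks of the support. At SNR of order $S$, Bernoulli matrices need only $\Theta(S\log N)$ nodes with an exhaustive decoder, while Gaussian matrices still need $\Theta(S^2\log N)$.

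**Keywords:** Distributed compressed sensing, Joint sparse signals, $p$-thresholding, Lower bounds, Sharp thresholds, Parity checks.

## 1. INTRODUCTION

Baron et al. [1] showed that a large network can identify a common support from very few measurements per node. Golbabaee and Vandergheynst [2] made this quantitative for positive signals. With $K$ nodes taking $M$ measurements each, bounded dynamic range and SNR bounded below, Thresholding succeeds once $MK\gtrsim S\log N$, a behavior they call *full diversity*. For signed signals they proposed the $p$-thresholding of [3], observed numerically that $p=1$ appeared best, and left the analysis open.

The closest later results are those of Ramesh, Murthy and Tyagi. For Gaussian coefficients and Gaussian matrices, they proved that the required number of nodes has order $(S/M)^2\log(S(N-S))$ when $\log^2S\le M<S/2$ [4]. They extended the upper bound, which uses 2-thresholding, to deterministic coefficients when $M\gtrsim\log N$ [5]. These bounds have unspecified constants, so they cannot rank the values of $p$, and the upper bound for bounded $M$ is left open in [4, Remark 2]. Their converse argument also relies on Gaussian coefficients. If the coefficients are $\pm1$, one noiseless Gaussian measurement already determines the support.

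Here we take $\pm1$ coefficients, so that positivity is the only favorable feature removed. For fixed $M$, polynomial sparsity and the noise levels specified below, we prove a lower bound for all decoders and match it with the exact constant. We also find the threshold of $p$-thresholding for each $p$. In this regime $p=1$ is never the best exponent. Moreover, Gaussian and Bernoulli matrices, which obey similar bounds in [2], can differ by a factor of order $S$.

## 2. SIGNAL MODEL

The signals share a support $\Lambda\subset\{1,\dots,N\}$ of size $S$. Node $k$ reports

$$y(k)=\Phi_\Lambda(k)\theta(k)+z(k),\qquad \theta(k)\in\{\pm1\}^S,\qquad k=1,\dots,K. \tag{1}$$

The matrices $\Phi(k)\in\mathbb R^{M\times N}$ have columns $\phi_i(k)$ and i.i.d. entries, either standard normal (*Gaussian*) or uniform signs (*Bernoulli*). The noise is $z(k)\sim\mathcal N(0,\sigma^2I_M)$ with $\sigma\ge0$. All matrices and noise vectors are independent. We put

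$$SNR=S/\sigma^2,\qquad v=S+\sigma^2 .$$

The decoder knows $S$, $\sigma$ and the matrices. Its failure probability $P_f$ is the maximum of $P(\hat\Lambda\ne\Lambda)$ over supports and signs, which are fixed before the matrices are drawn.

**Standing assumptions.** We let $N\to\infty$ with $S=N^{\zeta+o(1)}$ for a fixed $\zeta\in(0,1)$, and with $\sigma^2=O(S)$. The number $M$ is fixed, and $M\ge2$ in the Bernoulli case. (With one Bernoulli row and random signs, $y$ is independent of the matrix.) Constants may depend on $M$. Logarithms are natural unless a base is shown.

The statistics used by our decoders do not change when a column of some $\Phi(k)$ is negated, so their laws do not depend on the signs. For lower bounds we may average over supports and signs. Hence all proofs take the signs to be independent and uniform.

## 3. JOINT DECODING ALGORITHMS

Let $\rho_i(k)=\langle\phi_i(k),y(k)\rangle$.

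**$p$-Thresholding** [2, 3]. Return the $S$ indices with the largest values of $\sum_k|\rho_i(k)|^p$.

**Centered 2-Thresholding.** Return the $S$ indices with the largest values of $\sum_k\big(\rho_i(k)^2-v|\phi_i(k)|^2\big)$. For Bernoulli matrices this is just 2-thresholding.

**Parity test** (Bernoulli matrices). Any $S$ signs satisfy $\sum_ia_i\equiv S-1+\prod_ia_i \pmod 4$. Let $\psi_A(k)\in\{\pm1\}^M$ be the entrywise product of the columns indexed by $A$. Dropping the node index, we get

$$u_m:=y_m-S+1\equiv\Big(\prod_i\theta_i\Big)\psi_{\Lambda,m}+z_m\pmod 4,\qquad m=1,\dots,M. \tag{2}$$

Thus the $S$ unknown signs collapse into one sign, shared by all rows. Reducing a noisy integer sum to obtain parity checks is a known device in multiple access coding [6]. Its role here is to remove the unknown coefficients.

Let $\gamma_0$ be the $\mathcal N(0,\sigma^2)$ density and $\gamma(u)=\sum_{n\in\mathbb Z}\gamma_0(u+4n)$. Define

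$$\eta(u)=\frac{\gamma(u-1)-\gamma(u+1)}{\gamma(u-1)+\gamma(u+1)},\qquad L(\psi,y)=\frac12\sum_{\pm}\prod_{m=1}^M\big(1\pm\psi_m\eta(u_m)\big).$$

For $\sigma=0$, set $\eta(u)=\pm1$ when $u\equiv\pm1 \pmod 4$. By (2), $L$ is the likelihood ratio of $(\psi_\Lambda,\,y\bmod4)$ against the product of its marginals. The test accepts a candidate $A$ when $\sum_k\log L(\psi_A(k),y(k))$ is large. Its information per node is

$$J=\mathbb E\log L(\psi_\Lambda,y). \tag{3}$$

This depends only on $M$ and $\sigma$, and equals $(M-1)\log2$ at $\sigma=0$.

To estimate $J$, let $h(x)=(1+x)\log(1+x)-x$, $\beta=\mathbb E\,\eta(u_1)^2$ and $V=L-1$. When $\psi$ is uniform and independent of $y$, we have $J=\mathbb Eh(V)$ and $\mathbb EV^2=\sum_{j\ge1}\binom M{2j}\beta^{2j}$. Since $V$ is bounded, $J\asymp\mathbb EV^2\asymp\beta^2$. As $\sigma\to\infty$, the Fourier series of $\gamma$ gives $\eta(u)=2e^{-\pi^2\sigma^2/8}(\sin(\pi u/2)+o(1))$ uniformly in $u$. Hence

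$$\sup|V|\to0,\qquad J\sim\tfrac12\mathbb EV^2\sim M(M-1)\,e^{-\pi^2\sigma^2/2}. \tag{4}$$

## 4. MAIN RESULTS AND ANALYSIS

Set

$$\Delta=\frac{M(M-1)}{4v^2}\ \ \text{(Bernoulli)},\qquad\Delta=\frac{M(M+1)}{4v^2}\ \ \text{(Gaussian)},$$

$$H(\ell)=\Big(\sqrt{\log(S/\ell)}+\sqrt{\log(N/\ell)}\Big)^2 .$$

The expression $H(1)$ is familiar from exact selection in the Gaussian sequence model [7].

**THEOREM 4.1.** *Assume the model of Section 2. For Bernoulli matrices, let $J$ be given by (3). For Gaussian matrices, assume that $\frac M{2S}\log_2(1+SNR)\to c$ with $0\le c<\infty$ and $c\ne1$, and let $J=(c-1)_+S\log2$. Put*

$$\ell=\min\{S,\max\{1,J/\Delta\}\},\qquad K^*=\frac{H(\ell)}{\Delta+J/S}. \tag{5}$$

*Fix $\varepsilon\in(0,1)$. If $K\le(1-\varepsilon)K^*$, every decoder has $P_f\to1$. If $K\ge(1+\varepsilon)K^*$, some decoder has $P_f\to0$.*

Substituting (4) into (5) gives the following.

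**Corollary 1.** For Gaussian matrices with $c<1$, $K^*=H(1)/\Delta$. For Bernoulli matrices with $\pi^2\sigma^2/(4\log S)\to\alpha\in[0,\infty]$,

$$K^*\sim\begin{cases}H(1)/\Delta,&\alpha\ge1,\\ H(S^{2-2\alpha})/\Delta,&1/2<\alpha<1,\\ S\log(N/S)/J=S^{1+2\alpha+o(1)},&\alpha<1/2.\end{cases}$$

For fixed $\sigma>0$, $K^*$ has order $S\log N$ for Bernoulli matrices and $S^2\log N$ for Gaussian matrices.

Our second theorem concerns the thresholding algorithms. For $b,w\in\mathbb R^M$, define

$$\xi(b,w)=\tfrac12\big(\langle b,w\rangle^2-|b|^2-|w|^2+M\big),\qquad g_p(b,w)=|\langle b,w\rangle|^p-\mathbb E_b|\langle b,w\rangle|^p .$$

Let $\kappa_p$ be the squared correlation of $g_p$ and $\xi$ when $b$ is a random column and $w\sim\mathcal N(0,I_M)$ is independent of it. Under this law, $\mathbb E\xi^2=2v^2\Delta$ for both ensembles.

**THEOREM 4.2.** *Assume the model of Section 2, with $\sigma=0$ allowed for both ensembles. Fix $p>0$ and $a>0$, and let $K\sim aH(1)/(\kappa_p\Delta)$. Then $p$-thresholding has $P_f\to0$ if $a>1$ and $P_f\to1$ if $a<1$. The same holds for centered 2-thresholding with $1$ in place of $\kappa_p$.*

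**Corollary 2.** For Bernoulli matrices, $\kappa_2=1$ and $\kappa_p<1$ for $p\ne2$. For Gaussian matrices, $\kappa_p<1$ for all $p$, and $\kappa_2/\kappa_1>\pi-2$.

The main idea of the lower bound is that, given $y$, the columns in the support are almost independent. At $K\asymp S^2\log N$, their dependence over the whole network has relative entropy at most $\ell N^{o(1)}$. For independent columns, success below the threshold is too improbable for this much entropy to help. Four lemmas make this precise.

**Notation.** Consider one node, with $\Lambda=\{1,\dots,S\}$, and put $w=y/\sqrt v$. The vector $w$ converges in law to $\mathcal N(0,I_M)$ and has bounded moments of every order. Let $P$ be the law of $(\phi_1,\dots,\phi_S,y)$, and let $P_0$ be the product of its marginals. The symbols $\mathbb E_0$ and $\|\cdot\|_r$ refer to $P_0$. Let $q(\phi_1,y)$ be the likelihood ratio of the pair $(\phi_1,y)$, and set

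$$Z=\frac{dP}{dP_0},\qquad s_i=q(\phi_i,y)-1,\qquad U=\sum_{i\le S}s_i .$$

Define $Z'$ and $U'$ likewise using only the first $\lfloor S/2\rfloor$ columns. In the noiseless Gaussian case $Z$ does not exist, and we use only $Z'$.

Under $P_0$ and given $y$, the $s_i$ are i.i.d. and centered. Each is conditionally orthogonal to $Z-1-U$, because $\mathbb E_0[Z\mid\phi_i,y]=1+s_i$. The same holds for $Z'$ and $U'$. We pass to subsequences whenever convenient.

**LEMMA 4.3.** *For every fixed $r$, $\|vs_1\|_r=O(1)$. Moreover $\|vs_1-\xi(\phi_1,w)\|_2\to0$. Consequently $\mathbb E_0U^2\sim2S\Delta$ and $\mathbb E_0U^4\le3S^2\,\mathbb E_0s_1^4=O(S^{-2})$.*

*Proof.* For Gaussian matrices, $y$ given $\phi_1=b$ is an equal mixture of $\mathcal N(\pm b,(v-1)I)$. Hence

$$\log q=\frac M2\log\frac v{v-1}-\frac{|b|^2+|w|^2}{2(v-1)}+\log\cosh\frac{\sqrt v\langle b,w\rangle}{v-1}.$$

Thus $v\log q\to\xi$ pointwise, $|v\log q|\le C(1+|b|^2)(1+|w|^2)$, and $q\le Ce^{C|b||w|/\sqrt v}$. Since $|q-1|\le|\log q|\max(1,q)$, dominated convergence applies.

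For Bernoulli matrices, let $X=a_1+\dots+a_S$ be a sum of uniform signs and let $Y=X+z_1$. Define

$$F_j(Y)=\mathbb E[a_1\cdots a_j\mid Y].$$

Given $y$, the entries of $\theta_1\phi_1$ are independent with means $F_1(y_m)$. So $q=\frac12\sum_\pm\prod_m(1\pm b_mF_1(y_m))$. Since $F_1=\mathbb E[X\mid Y]/S$, we have $\|F_1\|_r=O(S^{-1/2})$, which gives the moment bounds.

Here $\xi=\sum_{m<m'}b_mb_{m'}w_mw_{m'}$, so it remains to show that $\|\mathbb E[X\mid Y]-SY/v\|_2=o(\sqrt S)$. If $\sigma^2=o(S)$, this follows from $\|X-Y\|_2=\sigma$. If $\sigma^2/S\to a>0$, Bayes' formula and the central limit theorem give $\mathbb E[X/\sqrt S\mid Y=t\sqrt S]\to t/(1+a)$, locally uniformly in $t$. Bounded higher moments then give convergence in $L^2$. ∎

**LEMMA 4.4.** *Let $\mathcal G=\{|w|\le\log S\}$.*

*(a) For both ensembles and all noise levels of Section 2, $\|Z'-1-U'\|_2^2=O(S^{-2})$.*

*(b) For Gaussian matrices, $\mathbb E_0[(Z-1-U)^2\mathbf 1_{\mathcal G}]=O(S^{-2})$ if $c<1$, and $\mathbb E_0[Z^2\mathbf 1_{\mathcal G}]\le e^{J+o(S)}$ if $c>1$.*

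*(c) For Bernoulli matrices, $Z=1+U+V+W$ with $V=L(\psi_\Lambda,y)-1$. The variables $U,V,W$ are orthogonal, and $\|W\|_2^2\le S^{-2+o(1)}+o(J)$.*

*Proof.* We proceed in three steps.

1\. *Gaussian matrices.* We use a truncated second moment, in the spirit of [8]. Let $Z_n$ be the likelihood ratio for the first $n$ columns, the others acting as Gaussian noise. Let $\omega$ be the average of $n$ uniform signs, and put $\tau=n\omega/v$. Two sign vectors with normalized overlap $\omega$ produce Gaussian measurements with correlation $\tau$. Evaluating their joint density at $(y,y)$ gives

$$\mathbb E_0[Z_n^2\mid y]=\mathbb E_\omega\Big[(1-\tau^2)^{-M/2}\exp\frac{\tau|w|^2}{1+\tau}\Big]. \tag{6}$$

The average of the bracket over $w$ is $(1-\tau)^{-M}$. Taking $n=1$ gives $\mathbb E_0s_1^2=\binom{M+1}2v^{-2}+O(v^{-4})$. For $n\in\{\lfloor S/2\rfloor,S\}$, Taylor expansion gives

$$\mathbb E_\omega\big[(1-\tau)^{-M};\,\omega<1\big]=1+\binom{M+1}2\frac n{v^2}+O(S^{-2})=1+n\,\mathbb E_0s_1^2+O(S^{-2}).$$

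Indeed, the odd moments of $\omega$ vanish, the event $|\omega|>1/2$ is exponentially unlikely, and $1-\tau\ge2/n$ when $\omega<1$.

For $n=\lfloor S/2\rfloor$, the term $\omega=1$ contributes at most $2^{M-n}$, and (a) follows by orthogonality. For $n=S$, its contribution on $\mathcal G$ is at most

$$2^{-S}(1+SNR)^{M/2}e^{(\log S)^2/2}=2^{(c-1+o(1))S}.$$

Also, $\mathbb E_0[(1+U^2)\mathbf 1_{\mathcal G^c}]$ is smaller than any power of $1/S$. Conditional orthogonality now gives (b).

2\. *One Bernoulli row.* Put $t_j=\binom Sj\|F_j\|_2^2$. Then $t_j\le1$, because $\binom Sj^{1/2}F_j$ is the conditional expectation of the unit-norm variable $\binom Sj^{-1/2}\sum_{|A|=j}\prod_{i\in A}a_i$. Write $\eta$ for $\eta(Y-S+1)$. We claim that

$$\|F_S-\eta\|_2^2\le S^{-1+o(1)},\qquad t_*:=\max(t_S,t_{S-1})\le S^{o(1)}(\beta+1/S). \tag{7}$$

Let $\chi=\prod_ia_i=(-1)^{(S-X)/2}$. Since $\eta=\mathbb E[\chi\mid Y\bmod4]$, we have $t_S=\beta+\|F_S-\eta\|_2^2$. If $\sigma=0$, then $F_S=\eta$.

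For $\sigma>0$, let $B(x)=P(X=x)$, and let $[y]$ be the point of $S+2\mathbb Z$ nearest to a real number $y$. On this lattice consider the measures

$$\nu_y(x)=B(x)\gamma_0(y-x),\qquad\nu'_y(x)=B([y])\gamma_0(y-x).$$

After normalization, they give $\chi$ the means $F_S$ and $\eta$. The $\ell_1$ distance between probability vectors is at most twice the $\ell_2$ distance between their square roots. Also $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x|$ for nonzero vectors. Together these give

$$(F_S-\eta)^2\sum_x\nu_y(x)\le16\sum_x\Big(\sqrt{\nu_y(x)}-\sqrt{\nu_y'(x)}\Big)^2,$$

which also holds if $\nu'_y=0$. Now $[x+z]=x+2n$ for an integer $n$ depending only on $z$, with $|n|\le|z|$. Furthermore,

$$\sum_x\Big(\sqrt{B(x)}-\sqrt{B(x+2)}\Big)^2\le\sum_x\frac{(B(x)-B(x+2))^2}{B(x)+B(x+2)}=\frac2{S+1}.$$

Integrating over $y$ and using the triangle inequality in $\ell_2$, we obtain $\|F_S-\eta\|_2^2\le32\sigma^2/S$.

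Next, $SF_{S-1}=\mathbb E[\chi X\mid Y]=YF_S-\mathbb E[\chi z_1\mid Y]$. For $\sigma\le\log S$, splitting at $|Y|=\sqrt S\log S$ gives

$$t_{S-1}\le2t_S\log^2S+2\sigma^2/S+O(S^{-2}).$$

This proves (7) for $\sigma\le\log S$. It follows for larger $\sigma$ because each $t_j$ decreases when noise is added, $\|F_S-\eta\|_2^2\le t_S$, and $\beta=o(1/S)$ at $\sigma=\log S$.

3\. *All Bernoulli rows.* Given $y$, the rows of $\Phi_\Lambda\,\mathrm{diag}(\theta)$ are independent. Row $m$ has density $\sum_AF_{|A|}(y_m)\prod_{i\in A}a_i$ with respect to the uniform law. Averaging over $\theta$ gives

$$Z=\sum_{A_1\triangle\cdots\triangle A_M=\emptyset}\ \prod_{m=1}^M\Big(F_{|A_m|}(y_m)\prod_{i\in A_m}\Phi_{mi}\Big). \tag{8}$$

These terms are orthogonal under $P_0$. The nonconstant terms that involve a single column sum to $U$. The terms with every $A_m\in\{\emptyset,\Lambda\}$ sum to $1+\tilde V$, where $\tilde V$ is $V$ with $F_S$ in place of $\eta$.

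The terms with sizes $(j_1,\dots,j_M)$ have total squared norm $\prod_mt_{j_m}$, multiplied by the probability that independent uniform sets of these sizes have empty symmetric difference. Put $d=\max_m\min(j_m,S-j_m)$. By conditioning on all sets but one, this probability is at most $1/\binom Sd$. So the terms with $d\ge2$ contribute at most

$$\sum_{2\le d\le S/2}(2d+2)^M\Big/\binom Sd=O(S^{-2}).$$

If $d\le1$, call a set *large* if it has size $S$ or $S-1$, and replace each large set by its complement. For $S>M$, the number of large sets must be even and the resulting singletons must cancel in pairs. There are three possibilities.

- With no singletons, the term belongs to $1+\tilde V$.
- With two singletons, the term belongs to $U$ unless it has a large set. Those with a large set contribute $O(t_*/S)$.
- With four or more singletons, the total contribution is $O(S^{-2})$.

The ratio $Z'$ keeps only the terms supported on the first $\lfloor S/2\rfloor$ columns. None of these has a large set, which proves (a).

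Every product in $V$ has at least two independent factors bounded by 1. Telescoping gives $\|\tilde V-V\|_2^2\le Ct_S\|F_S-\eta\|_2^2$. By (7),

$$\|W\|_2^2\le S^{-2+o(1)}+\beta S^{-1+o(1)}\le S^{-2+o(1)}+\beta^2/\log S .$$

Since $J\asymp\beta^2$, this is the bound in (c). Finally, $U\perp V$ because they involve different monomials in $\Phi$. Also $Z-1-V\perp V$, because $L=\mathbb E_0[Z\mid\psi_\Lambda,y\bmod4]$. Together with $Z-1-U\perp U$, this gives the orthogonality. ∎

Let $Q$ be the law under which $y$ has its true distribution and, given $y$, the columns in $\Lambda$ are independent with density $q(\cdot,y)$.

**LEMMA 4.5.** *For Bernoulli matrices, and for Gaussian matrices with $c<1$,*

$$\mathrm{KL}(P\|Q)\le S^{-2+o(1)}+O(J).$$

*If only $y$ and the first $\lfloor S/2\rfloor$ columns are kept, the divergence is $O(S^{-2})$ for both ensembles and all noise levels of Section 2.*

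*Proof.* For real $a,b$ with $a+b\ge-1$,

$$h(a+b)\le a^2/2-a^3/6+ab+C(a^4+b^2). \tag{9}$$

For $|a|>1/2$, this follows from $h(x)\le x^2$. For $|a|\le1/2$, it follows from Taylor expansion in $a$ and the identity

$$h(a+b)=h(a)+b\log(1+a)+(1+a)\,h\big(b/(1+a)\big).$$

In the other direction, $h(x)\ge x^2/2-x^3/6$, since $h''''>0$.

Given $y$, the divergence equals $\mathbb E_0[h(Z-1)\mid y]-S\,\mathbb E_0[h(s_1)\mid y]$. Apply (9) with $a=U$ and $b=Z-1-U$. The term $ab$ has conditional mean zero. The second and third conditional moments of $U$ are $S$ times those of $s_1$, so they cancel. The conditional divergence is therefore at most

$$C\,\mathbb E_0\big[U^4+(Z-1-U)^2\mid y\big].$$

The same argument applies to $Z'$ and $U'$. Lemmas 4.3 and 4.4 give the claims, except for the contribution of $\mathcal G^c$ in the Gaussian case with all $S$ columns. There, (6) bounds the conditional divergence by $\log\mathbb E_0[Z^2\mid y]\le O(S)+|w|^2/2$, whose integral over $\mathcal G^c$ is $o(S^{-2})$. ∎

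From now on, $P$ and $Q$ also denote the laws of the whole network. Under both, nodes are independent, and the columns outside $\Lambda$ have their original law and are independent of everything else. Write $\mathbf y=(y(1),\dots,y(K))$.

**LEMMA 4.6.** *Let $K\asymp S^2\log N$. Let $g(b,y)$, which may depend on $N$, satisfy $\mathbb E_bg=0$, $\|g\|_2\to1$, $\|g\|_r=O(1)$ for every $r$, and $\mathbb E_0[g\xi]/\|\xi\|_2\to\sqrt\kappa>0$. Put*

$$f_i=\frac1{\sqrt{2K}}\sum_kg(\phi_i(k),y(k)),\qquad\mu=\sqrt{\kappa K\Delta}.$$

*There is a set $\mathcal Y$ with $P(\mathbf y\in\mathcal Y)\to1$ on which, for $t\asymp\sqrt{\log N}$, $i\in\Lambda$ and $j\notin\Lambda$,*

$$P(f_j>t\mid\mathbf y)=e^{-(1+o(1))t^2},\qquad P(f_i\le\mu-t\mid\mathbf y)=e^{-(1+o(1))t^2}. \tag{10}$$

*Moreover, for fixed $\varepsilon,\delta_0>0$, the following hold with some $\delta>0$.*

*(a) If $1\le\ell\le S$ and $\mu^2\ge(1+\varepsilon)H(\ell)$, then for a suitable $t$ the list $\{i:f_i>t\}$ differs from $\Lambda$ in at most $\ell N^{-\delta}$ indices, with probability tending to 1.*

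*(b) If $1\le\ell\le SN^{-\delta_0}$ and $\mu^2\le(1-\varepsilon)H(\ell)$, then $Q(\mathcal E)\le\exp(-\ell N^\delta)$. Here $\mathcal E$ is the event that $\mathbf y\in\mathcal Y$ and $f_i\ge\max_{j\notin\Lambda}f_j$ for each of the first $\lfloor S/2\rfloor$ indices $i$ of $\Lambda$.*

*Proof.* Given $\mathbf y$, the summands of $f_i$ are independent. The column has its original law outside $\Lambda$, and this law tilted by $q$ inside $\Lambda$. By Lemma 4.3 and the inequalities of Chebyshev and Markov, we can choose $\mathcal Y$ so that on it:

- the conditional variances of $g$, averaged over $k$, are $1+o(1)$ under both column laws;
- the average of $v\,\mathbb E_b[g\,(q-1)]$ is $\mathbb E_0[g\xi]+o(1)$;
- $\sum_k\mathbb E_b[g^2(1+q)\mathbf 1\{|g|>K^{1/4}\}]$ is smaller than any power of $1/K$.

Thus $f_i$ has conditional variance $\frac12+o(1)$. Its conditional mean is $0$ outside $\Lambda$ and $(1+o(1))\mu$ inside. Truncating $g$ at $K^{1/4}$ changes probabilities, means and variances by less than any power of $1/K$.

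For $|\lambda|=O(\sqrt{\log N})$, each truncated summand of $\lambda f_i$ is uniformly $o(1)$. So the centered log moment generating function is $(1+o(1))\lambda^2/4$. By the Gärtner–Ellis theorem [9, Theorem 2.3.6], the centered $f_i/\sqrt{\log N}$ satisfies a large deviation principle with speed $\log N$ and rate $x^2$. This gives (10).

Write $A_1=\sqrt{\log(S/\ell)}$ and $A_2=\sqrt{\log(N/\ell)}$. For (a), take $t=A_2+(\mu-A_1-A_2)/2$. Both $t-A_2$ and $\mu-t-A_1$ are at least a constant times $\sqrt{\log N}$. By (10), the expected number of errors given $\mathbf y\in\mathcal Y$ is at most $\ell N^{-2\delta}$. Apply Markov's inequality.

For (b), take $t=\mu A_2/(A_1+A_2)$. By (10),

$$P(f_i\le t\mid\mathbf y)\ge(\ell/S)^{1-\varepsilon+o(1)},\qquad P(f_j>t\mid\mathbf y)\ge(\ell/N)^{1-\varepsilon+o(1)}.$$

On $\mathcal E$, either all $\lfloor S/2\rfloor$ chosen statistics exceed $t$, or none of the $N-S$ outside $\Lambda$ does. Under $Q$, the statistics have the same conditional marginals as under $P$ and are conditionally independent. Each alternative therefore has probability at most $\exp(-\ell(S/\ell)^{\varepsilon-o(1)})$. ∎

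We transfer such estimates from $Q$ to $P$ by the data processing inequality. For any event $\mathcal A$,

$$P(\mathcal A)\log\frac1{Q(\mathcal A)}\le\mathrm{KL}(P\|Q)+\log2 . \tag{11}$$

*Proof of Corollary 2.* We also check that $g_p$ and $\xi$ are positively correlated, as Lemma 4.6 requires.

For Bernoulli columns and fixed $w$, both are increasing functions of $|\langle b,w\rangle|$, which is nonconstant for almost every $w$. So the correlation is positive. They are homogeneous in $w$ of degrees $p$ and $2$, and $g_2=2\xi$. Hence they are proportional exactly when $p=2$.

For Gaussian columns, put $G=\langle b,w\rangle/|w|$. Then

$$g_p=|w|^p\big(|G|^p-\mathbb E|G|^p\big),\qquad\mathbb E[\xi\mid G,w]=\tfrac12(|w|^2-1)(G^2-1).$$

It follows that

$$\mathbb E[g_p\xi]=\tfrac12\,p(M+p-1)\,\mathbb E|G|^p\,\mathbb E|w|^p>0,\qquad\mathbb Eg_p^2=\mathbb E|w|^{2p}\,\mathrm{Var}\,|G|^p .$$

In particular,

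$$\kappa_2=\frac{M+1}{M+2},\qquad\kappa_1=\frac{(\mathbb E|w|)^2}{(\pi-2)(M+1)}<\frac M{(\pi-2)(M+1)}<\frac{\kappa_2}{\pi-2}.$$

Finally, $g_p$ vanishes at $w=0$ and $\xi$ does not, so $\kappa_p<1$. ∎

*Proof of Theorem 4.2.* Subtracting a function of $\mathbf y$ from all statistics does not change their order. So the algorithms rank the $f_i$ of Lemma 4.6, with $g$ proportional to $g_p$ or to $\xi$, and $\mu^2\sim aH(1)$.

If $a>1$, Lemma 4.6(a) with $\ell=1$ gives exact recovery. If $a<1$, success together with $\mathbf y\in\mathcal Y$ implies $\mathcal E$. This event involves only half of the columns in $\Lambda$, so by Lemma 4.5 the relevant divergence is $O(KS^{-2})=O(\log N)$. Lemma 4.6(b) and (11) give $P(\mathcal E)=O(N^{-\delta}\log N)$. ∎

*Proof of Theorem 4.1.* Along a subsequence, assume that $\log\ell/\log S\to\lambda\in[0,1]$, that $J/(S\Delta)\to a\in[0,\infty]$, and that $\sigma$ has a limit in $[0,\infty]$. Since nodes can be discarded, it suffices to treat $K\sim(1\mp\varepsilon)K^*$. Steps 1 and 2 prove the lower bound, with $\Lambda$ uniformly distributed. Steps 3 and 4 give the decoders.

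1\. *Lower bound when $\lambda<1$.* Here $J\le\ell\Delta=o(S\Delta)$, so $K\Delta\sim(1-\varepsilon)H(\ell)$. For Gaussian matrices this is the case $c<1$.

Let $g$ be $v\log\max(q,\frac12)$, centered in $b$ and normalized. Since $|\log\max(1+s,\frac12)-s|\le2s^2$ for $s\ge-1$, Lemma 4.3 shows that Lemma 4.6 applies with $\kappa=1$.

Let $\mathcal D$ be the event that $\mathbf y\in\mathcal Y$ and $q(\phi_i(k),y(k))\ge\frac12$ for all $i\le N$ and $k\le K$. Each of these $NK$ inequalities fails with probability at most $P_0(q<\frac12)$, which is $O(S^{-r})$ for every $r$. Thus $P(\mathcal D)\to1$.

Under $Q$, the posterior probability of $\Lambda=A$ is proportional to $\prod_{i\in A}\prod_kq(\phi_i(k),y(k))$. The event $\mathcal D$ depends only on the data, and on it this posterior is maximized by the $S$ largest $f_i$. Hence, for every decoder,

$$Q(\hat\Lambda=\Lambda,\ \mathcal D)\le Q(\mathcal E)\le\exp(-\ell N^\delta).$$

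By Lemma 4.5, the divergence for the whole network is at most $K(S^{-2+o(1)}+O(J))\le\ell N^{o(1)}$. Now (11) gives $P(\hat\Lambda=\Lambda,\ \mathcal D)\le N^{-\delta+o(1)}$.

2\. *Lower bound when $\lambda=1$.* Here $K^*\sim\log\binom NS/(S\Delta+J)$. Let $Z_k$ be the value of $Z$ at node $k$, and put $T=(1-\varepsilon/2)\log\binom NS$. Comparing with the law under which measurements and matrices are independent gives

$$P(\hat\Lambda=\Lambda)\le P\Big(\sum_k\log Z_k>T\Big)+e^T\Big/\binom NS. \tag{12}$$

The second term tends to zero.

For Bernoulli matrices, we claim that

$$\mathbb E\log Z=\mathbb E_0h(U+V+W)\le(1+o(1))(S\Delta+J).$$

If $\sigma\to\infty$, apply (9) to the pair $(U+V,\,W)$. By (4) and Lemmas 4.3 and 4.4(c), the quadratic term is $(1+o(1))(S\Delta+J)$ and all other terms are of smaller order. If $\sigma$ is bounded, then $J\asymp1$ and $\|U+W\|_2\to0$. Since $V$ is bounded, $h(V+x)\le h(V)+\delta+C_\delta x^2$ for each $\delta>0$, and the claim follows again.

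Moreover, $x\log^2x\le(x-1)^2$ gives $\mathbb E\log^2Z\le\|Z-1\|_2^2=O(S\Delta+J)$. So the sum in (12) has mean at most $(1-\varepsilon+o(1))\log\binom NS$ and variance $O(\log\binom NS)$. Chebyshev's inequality finishes this case.

For Gaussian matrices we have $c>1$ and $K=O(\log N)$. By Lemma 4.4(b), for each $\delta>0$,

$$P(\log Z>J+\delta S)\le P(\mathcal G^c)+e^{-\delta S+o(S)}=o(1/K).$$

For small $\delta$ we have $K(J+\delta S)\le T$, so (12) again tends to zero.

3\. *Decoders without parity.* If $\lambda=0$, then $K^*\sim H(1)/\Delta$, and centered 2-thresholding succeeds by Theorem 4.2.

For Gaussian matrices with $c>1$, accept an $S$-set $A$ if, at every node, some sign vector $\theta$ satisfies $\|y(k)-\Phi_A(k)\theta\|_\infty\le\sigma\log S$. The true support passes with probability tending to 1. A wrong set contains a column independent of $y(k)$ and of its other columns. It therefore passes each node with probability at most $2^S(\sigma\log S)^M=e^{-J+o(S)}$. Since $KJ\sim(1+\varepsilon)\log\binom NS$, a union bound applies.

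4\. *Bernoulli matrices with $\lambda>0$.* Form a list $\mathcal L=\{i:f_i>t\}$, with $g$ proportional to $\xi$. Suppose that $|\Lambda\setminus\mathcal L|\le r$ and $|\mathcal L|\le S+n$ with probability tending to 1, for integers $r,n$ chosen below. The decoder returns the $S$-set $A$, if it is unique, such that

$$|A\setminus\mathcal L|\le r,\qquad\sum_k\log L(\psi_A(k),y(k))\ge(1-\delta)KJ. \tag{13}$$

For $A=\Lambda$, the sum has mean $KJ\to\infty$ and variance at most $K\|V\|_2^2=O(KJ)$. So the true support passes with probability tending to 1.

The list and the parities use the same data, so wrong sets need some care. For each $A\ne\Lambda$, fix $j\in A\setminus\Lambda$ and define

$$\mathcal C_A=\big\{|(A\setminus\{j\})\setminus\mathcal L|\le r,\ \ |\mathcal L\setminus\{j\}|\le S+n\big\}.$$

This event does not involve column $j$. Given everything except that column, the vectors $\psi_A(k)$ are independent and uniform, so $\prod_kL(\psi_A(k),y(k))$ has mean 1. The parity test therefore accepts $A$ with conditional probability at most $e^{-(1-\delta)KJ}$.

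On $\mathcal C_A$ we have $|A\setminus\mathcal L|\le r+1$ and $|\mathcal L|\le S+n+1$. Such a set $A$ is specified by its elements outside $\mathcal L$, together with either the elements of $\mathcal L$ it omits or those it keeps. So at most $\Gamma$ of the events $\mathcal C_A$ hold simultaneously, where

$$\Gamma=\min\Big\{(N+1)^{n+2r+3},\ \ (N+1)^{r+1}\Big(\frac{e(S+n+1)}S\Big)^S,\ \ \binom NS\Big\}.$$

Thus $P_f\le\Gamma e^{-(1-\delta)KJ}+o(1)$. It remains to arrange $\log\Gamma\le(1-2\delta)KJ$ for a small fixed $\delta$.

- If $a=0$, then $\ell=J/\Delta\to\infty$ and $K\Delta\sim(1+\varepsilon)H(\ell)$. Lemma 4.6(a) allows $r=n=o(\ell)$. Then $\log\Gamma=o(\ell\log N)$, while $KJ=\ell K\Delta\asymp\ell\log N$.

- If $0<a<\infty$, we may assume $\varepsilon<a$. Then $K\Delta\sim x\log(N/S)$ with $x=(1+\varepsilon)/(1+a)<1$. Take $t=\sqrt{1-\delta}\,\mu$. By (10) and Markov's inequality, we may use $r=o(S)$ and $n=S(N/S)^{1-(1-\delta)x+o(1)}$. Hence
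$$\log\Gamma\le(1-x+\delta x+o(1))\,S\log(N/S),\qquad KJ\sim(1-x+\varepsilon)\,S\log(N/S).$$
A small $\delta$ suffices.

- If $a=\infty$, take $r=S$ and $n=N-S$, so that the list plays no role. Then $KJ\sim(1+\varepsilon)\log\binom NS$ and $\Gamma\le\binom NS$.

This completes the proof. ∎

## 5. DISCUSSION

At fixed SNR, and under the assumptions of Section 2, Theorem 4.1 reads

$$K^*\sim\frac{4S^2}{M(M\mp1)}\Big(1+\frac1{SNR}\Big)^2\Big(\sqrt{\log S}+\sqrt{\log N}\Big)^2,$$

with the minus sign for Bernoulli matrices. So no decoder extends the full diversity of [2] to signed signals at such noise levels, even when all magnitudes are equal and known. The loss is a factor of order $S$. Centered 2-thresholding reaches the limit in one pass over the data.

In our regime, $p=2$ beats $p=1$ for both ensembles, with or without noise. The constant $\pi-2$ in Corollary 2 is the one in Fisher's comparison of the mean absolute deviation with the standard deviation [10]. This does not contradict the simulations in [2], which have $M=10>S=5$. It shows that their conclusion does not carry over to nodes with few measurements relative to the sparsity.

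For Bernoulli matrices, Corollary 1 shows two transitions. As the SNR passes $\pi^2S/(4\log S)$, parity checks begin to correct the errors left by 2-thresholding; the parameter $\ell$ is roughly the number they can correct. As it passes $\pi^2S/(2\log S)$, they become the main source of information and the exponent of $S$ starts to fall. For Gaussian matrices, no gain appears while the SNR is at most $4^{cS/M}$ with $c<1$.

The parity test does not require equal magnitudes. Every odd integer is $\pm1$ modulo 4, so the last case of Step 4 recovers the support for arbitrary odd integer coefficients from $(1+\varepsilon)\log\binom NS/J$ nodes, whatever their dynamic range. The test is an exhaustive search, however, and we do not know whether its gain is available in polynomial time. Extending the sharp thresholds to $M$ growing with $S$ also remains open.
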